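# A Self-Bounding Proof of the Off-Policy Regret Bound for Exp3-IX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit adversarial online learning with off-policy feedback, where the learner sees only the rewards of a separate behavior policy. Gabbianelli, Papini and Neu showed that the regret of Exp3-IX in this model is governed by how well the behavior policy covers the comparator. Their proof passes through a second reward estimator, a comparison with the Prod update, and two inequalities for the logarithm. We obtain the same bound without any of these. The idea is to bound each increment of the potential by an expression that contains the increment itself, and to observe that implicit exploration cancels this term exactly. The argument also covers unknown behavior policies. Finally, we correct one learning rate in the original statement and prove that the correction is necessary.

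## 1 Introduction

A learner that relies on data collected by someone else cannot hope to evaluate all of its options equally well. Actions that the data collector seldom tries have unreliable reward estimates, and one lucky observation can draw the learner toward them. A good guarantee for this situation should depend on how often the comparator's actions are observed, and should be unaffected by poor coverage elsewhere.

Gabbianelli, Papini and Neu (2022), henceforth GPN, proved such a guarantee against adversarial rewards. Their algorithm combines exponential weights with the implicit exploration (IX) estimator of Kocák et al. (2014) and Neu (2015), which adds a small constant to the denominator of the importance weight. Their proof begins with the potential argument of Vovk (1990), Littlestone and Warmuth (1994) and Auer et al. (2002). To control the potential, it introduces an unbiased estimator that the algorithm never uses, and dominates each IX update by the corresponding Prod update of Cesa-Bianchi, Mansour and Stoltz (2007). This comparison is due to Neu (2015) and rests on the inequality $x/(1+x/2)\le\log(1+x)$. The inequality $\log(1+x)\le x$ then linearizes the result, and unbiasedness leads back to the true rewards.

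Our contribution is to replace this chain by a single self-bounding step. We keep the telescoping of the potential and the formula for the mean of the IX estimator. The only other ingredients are the derivative of a softmax probability and the fact that a convex function lies below its chord. The original proof is already short, so the saving is mainly in what one has to introduce and know. The new proof also shows why the IX parameter is half the learning rate: the factor $1/2$ is the one in the area of a triangle. Since it never divides by a behavior probability, it applies unchanged when some actions are never observed.

The technique closest to ours is the *differential consistency* analysis of Abernethy, Lee and Tewari (2015). From them we borrow the idea of bounding the second derivative of the potential by the first and integrating twice along the observed coordinate. They then bound the first derivative by its initial value, which, as they point out, requires losses rather than rewards. With rewards the derivative increases. The chord bound and the cancellation that handle this increase are the part of our argument that we believe to be new.

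Later work has extended off-policy feedback to Markov decision processes (Bacchiocchi et al., 2024), and has used the IX estimator and a logarithmic relative for offline learning (Gabbianelli, Neu and Papini, 2023; Sakhi et al., 2024). We know of no earlier proof of GPN's theorem other than their own.

**Notation.** For functions $x,y$ on the action set, $\langle x,y\rangle=\sum_a x(a)y(a)$. The indicator vector of action $b$ is $e_b$. Logarithms are natural.

## 2 Preliminaries

There are $K\ge2$ actions and a fixed distribution $\pi_B$ over them, the *behavior policy*. Each round $t=1,\dots,n$ proceeds as follows:

1. The adversary, knowing all earlier rounds, chooses rewards $r_t(a)\in[0,1]$.
2. The learner draws its action from a distribution $\pi_t$ determined by its earlier observations.
3. An action $A_t^B$ is drawn from $\pi_B$, independently of everything so far.
4. The learner observes only $A_t^B$ and $r_t(A_t^B)$.

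We write $\mathbb E_t$ for expectation given the earlier rounds and $r_t$. The *regret* against a fixed distribution $\pi^*$, and the *coverage ratio* of $\pi^*$, are

$$
\mathcal R(\pi^*)=\sum_{t=1}^n\langle\pi^*-\pi_t,r_t\rangle,
\qquad
C=\sum_{a:\,\pi^*(a)>0}\frac{\pi^*(a)}{\pi_B(a)} .
$$

Statements involving $C$ assume that it is finite.

## 3 Algorithm and main results

Exp3-IX takes a learning rate $\eta>0$, forms reward estimates $\tilde r_t$, and plays

$$
\pi_t(a)=\frac{e^{\eta S_t(a)}}{\sum_b e^{\eta S_t(b)}},
\qquad\text{where}\qquad
S_t=\sum_{k<t}\tilde r_k .
$$

We call $S_t(a)$ the *score* of action $a$. The estimates depend on whether $\pi_B$ is known.

### 3.1 Known behavior policy

When $\pi_B$ is known, the estimates are

$$
\tilde r_t(a)=\frac{r_t(a)\,\mathbb 1\{A_t^B=a\}}{\pi_B(a)+\eta/2}. \tag{1}
$$

The main theorem is the following.

**Theorem 3.1** (GPN, Theorem 3.1). *For every $\eta>0$ and every comparator $\pi^*$,*

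$$
\mathbb E[\mathcal R(\pi^*)]\le\frac{\log K}{\eta}+\frac\eta2\,\mathbb E\left[\sum_{t=1}^n\sum_a\frac{\pi^*(a)\,r_t(a)}{\pi_B(a)+\eta/2}\right]. \tag{2}
$$

*In particular, the choices $\eta=\sqrt{\log K/n}$ and $\eta=\sqrt{2\log K/(Cn)}$ give, respectively,*

$$
\mathbb E[\mathcal R(\pi^*)]\le\Big(1+\frac C2\Big)\sqrt{n\log K}
\qquad\text{and}\qquad
\mathbb E[\mathcal R(\pi^*)]\le\sqrt{2Cn\log K}. \tag{3}
$$

The proof is in Section 4. The statement differs from GPN's July 2022 text in two places. First, the right side of (2) carries an expectation, because an adaptive adversary makes the rewards random. For a fixed reward sequence the two versions coincide.

Second, that text pairs the last bound with $\eta=\sqrt{\log K/(Cn)}$. For this learning rate, (2) gives the constant $3/2$ in place of $\sqrt2$. Appendix B shows that $3/2$ cannot be improved, so the learning rate must be changed to obtain the advertised bound.

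### 3.2 Unknown behavior policy

When $\pi_B$ is unknown, GPN replace $\pi_B(a)$ in (1) by $q_t(a)=\hat\pi_t(a)+\varepsilon_t$. Here $\hat\pi_1=0$ and $\varepsilon_1=1$, while for $t\ge2$,

$$
\hat\pi_t(a)=\frac1{t-1}\sum_{k<t}\mathbb 1\{A_k^B=a\},
\qquad
\varepsilon_t=\sqrt{\frac{\log\big(K(t-1)^2\big)}{2(t-1)}} .
$$

Their guarantee for this variant follows from the same step as Theorem 3.1, as shown in Appendix A.

**Theorem 3.2** (GPN, Theorem 3.2). *With these estimates and $\eta=\sqrt{\log K/n}$, every comparator satisfies $\mathbb E[\mathcal R(\pi^*)]=O\big(C\sqrt{n\log(Kn)}\big)$.*

## 4 Analysis

We show that in every round, the learner's expected reward is at least the expected increase of the potential

$$
\Phi(S)=\frac1\eta\log\sum_a e^{\eta S(a)} .
$$

**The proof of Theorem 3.1.** Fix a round $t$ and an action $b$. If $A_t^B=b$, only the score of $b$ changes, and it rises by $z=r_t(b)/(\pi_B(b)+\eta/2)$. The potential then rises by

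$$
D_t(b)=f(z)\ge0,\qquad\text{where}\quad f(s)=\Phi(S_t+se_b)-\Phi(S_t).
$$

The derivative $f'(s)$ is the probability of playing $b$ under the scores $S_t+se_b$. Hence $f'(0)=\pi_t(b)$, and $f''=\eta f'(1-f')$ lies between $0$ and $\eta f'$. Integrating gives $f'(s)\le\pi_t(b)+\eta f(s)$ for $s\ge0$. Integrating again, and using that the convex function $f$ lies below its chord from $(0,0)$ to $(z,D_t(b))$, we get

$$
D_t(b)\le z\,\pi_t(b)+\eta\int_0^z f(s)\,ds\le z\Big(\pi_t(b)+\frac\eta2D_t(b)\Big).
$$

Now multiply by $\pi_B(b)+\eta/2$. This turns $z$ into $r_t(b)\le1$, so

$$
\pi_B(b)D_t(b)+\frac\eta2D_t(b)\le\pi_t(b)r_t(b)+\frac\eta2D_t(b). \tag{4}
$$

Cancelling the common term and summing over $b$ gives

$$
\mathbb E_t\big[\Phi(S_{t+1})-\Phi(S_t)\big]\le\langle\pi_t,r_t\rangle. \tag{5}
$$

Sum (5) over $t$. Since $\Phi(0)=(\log K)/\eta$ and $\Phi(S)\ge\max_aS(a)\ge\langle\pi^*,S\rangle$, we obtain

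$$
\mathbb E\sum_{t=1}^n\langle\pi^*,\tilde r_t\rangle-\frac{\log K}{\eta}\le\mathbb E\sum_{t=1}^n\langle\pi_t,r_t\rangle. \tag{6}
$$

This is (2), because $\mathbb E_t[\tilde r_t(a)]=r_t(a)-\frac\eta2\cdot\frac{r_t(a)}{\pi_B(a)+\eta/2}$ by (1). The right side of (2) is at most $(\log K)/\eta+\eta nC/2$, and substituting the two learning rates gives (3). ∎

## 5 Conclusion

The off-policy guarantee for Exp3-IX comes down to the cancellation in (4). The curvature of the potential contributes $\frac\eta2D_t(b)$ on the right, and the IX denominator contributes the same amount on the left. Neu's comparison, which is the key input to the original proof, is a by-product here: cancelling in (4), dividing by $\pi_t(b)$ and letting $\pi_t(b)\to0$ gives $\pi_B(b)(e^{\eta z}-1)\le\eta r_t(b)$.

The proof does not rely on the multiplicative form of the update. Let $\Phi$ be any twice continuously differentiable potential whose gradient is a probability vector, and suppose that $0\le\partial_b^2\Phi\le\eta\,\partial_b\Phi$ for all $b$ and $\Phi(S)\ge\max_aS(a)$. The same lines prove (2) for the policy $\pi_t=\nabla\Phi(S_t)$, with $\Phi(0)$ in place of $(\log K)/\eta$.

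The proof does rely on only one score changing per round. It therefore does not address GPN's extension to linear contextual bandits, which uses a different algorithm. Whether a similar cancellation exists for an IX estimator in that setting is a natural next question.

## A The proof of Theorem 3.2

The derivation of (4) holds with $q_t(b)$ in place of $\pi_B(b)$, and gives $q_t(b)D_t(b)\le\pi_t(b)r_t(b)$. So (5) holds in every round in which $q_t(b)\ge\pi_B(b)$ for all $b$. This includes the first round.

For later rounds we follow GPN in using Hoeffding's (1963) inequality: the average of $m$ independent $[0,1]$-valued variables falls more than $\varepsilon$ below its mean with probability at most $e^{-2m\varepsilon^2}$. By a union bound over actions, the condition fails in round $t\ge2$ with probability at most $(t-1)^{-2}$. Even then, $D_t(b)\le z\le2/\eta$, since $f'\le1$. As $\sum_{m\ge1}m^{-2}\le2$, inequality (6) holds with $\log K+4$ in place of $\log K$.

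It remains to bound the bias. For every action with $\pi_B(a)>0$,

$$
r_t(a)-\mathbb E_t[\tilde r_t(a)]
=r_t(a)\left(1-\frac{\pi_B(a)}{q_t(a)+\eta/2}\right)
\le\frac{|\hat\pi_t(a)-\pi_B(a)|+\varepsilon_t+\eta/2}{\pi_B(a)},
$$

where we used $1-x/y\le|y-x|/x$ for $x,y>0$. Moreover, $\mathbb E|\hat\pi_t(a)-\pi_B(a)|\le\varepsilon_t$. This is immediate for $t=1$, and for $t\ge2$ it follows from $\operatorname{Var}\hat\pi_t(a)\le\frac1{4(t-1)}\le\varepsilon_t^2$. Therefore

$$
\mathbb E[\mathcal R(\pi^*)]\le\frac{\log K+4}{\eta}+C\left(\frac{\eta n}{2}+2\sum_{t=1}^n\varepsilon_t\right).
$$

The theorem follows from $\sum_t\varepsilon_t\le1+2\sqrt{n\log(Kn)}$ and $C\ge1$. ∎

## B The learning rate in the second bound

This appendix justifies the correction made in Section 3.1 and is not used in the proofs above.

**Proposition B.1.** *For every $\delta\in(0,1/2)$, there is an instance with fixed rewards on which the algorithm of Section 3.1 with $\eta=\sqrt{\log K/(Cn)}$ satisfies*

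$$
\mathbb E[\mathcal R(\pi^*)]\ge(1-\delta)\Big(\frac32-3\delta\Big)\sqrt{Cn\log K}.
$$

For $\delta=0.01$, the constant exceeds $1.45>\sqrt2$.

*Proof.* Put $L=\log K$, $p=K^{-2}$ and $c=3/2-3\delta$. We take $K$ large, and then $n$ large depending on $K$. Let $\pi_B(1)=p$, spread the remaining mass evenly over the other actions, and let $\pi^*=e_1$. Then $C=1/p$ and $n\eta^2=pL$.

In every round, action 1 has reward $1$ and every other action has reward $1-g$, where $g=c\eta/p$ lies in $[0,1]$ for large $n$. The regret is $g\sum_t(1-\pi_t(1))$, and $ng=c\sqrt{CnL}$. It therefore suffices to show that $\mathbb E[\pi_t(1)]\le\delta$ for all $t\le n$.

Define

$$
X_k=\tilde r_k(1)-\frac1{K-1}\sum_{a\ne1}\tilde r_k(a),
\qquad
Y_t=\eta\sum_{k<t}X_k .
$$

The arithmetic–geometric mean inequality gives $\pi_t(1)\le e^{Y_t}/(K-1)$. The $X_k$ are i.i.d., with $\mathbb E[X_k^2]\le\frac1p+\frac1{1-p}\le\frac2p$. As $n\to\infty$ with $K$ fixed,

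$$
\mathbb E[X_k]=\frac{p}{p+\eta/2}-\frac{(1-g)(1-p)}{1-p+(K-1)\eta/2}
=\frac\eta p\left(c-\frac12+\frac1{2(K+1)}\right)+O(\eta^2).
$$

This is at most $(1-2\delta)\eta/p$ once $1/(2K+2)<\delta$ and $n$ is large. Hence $\mathbb E[Y_t]\le(1-2\delta)L$ and $\operatorname{Var}Y_t\le2L$ for all $t\le n$. Applying Chebyshev's inequality to the event $Y_t>(1-\delta)L$ yields

$$
\mathbb E[\pi_t(1)]\le\frac{K^{1-\delta}}{K-1}+\frac{2}{\delta^2L},
$$

which is at most $\delta$ for large $K$. ∎
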